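# CERTIFIABLE BEFORE LEARNABLE: EXACT LOW-DEGREE LIMITS FOR SPARSE EXCHANGEABLE HYPERGRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much higher-order structure can be computed from one sparse hypergraph, and is certifying its absence easier than learning it? We answer these questions for low-degree polynomial methods. Our model is the general exchangeable $r$-uniform hypergraph, with fixed $r\ge3$, latent variables on faces of every order, and edge density $n^{-\alpha}$. For every mechanism and all but countably many $\alpha$, we determine the optimal prediction risk of polynomials of degree $n^{o(1)}$. It is the variance left unexplained by an explicit family of rooted motifs, and ridge regression on their counts approaches it without knowing the mechanism. A companion theorem characterizes testing between two mechanisms. Two sharp worst-case thresholds follow. Over compact model classes, a coarse view can be certified against order-$q$ effects when $\alpha<r/2^q$. Every mechanism can be learned completely when $\alpha<r/(2^r-2)$. Beyond either threshold, polynomials of degree $n^c$ fail on an explicit mechanism, although unrestricted computation learns every mechanism whenever $\alpha<1$. At every order $q\ge2$, low-degree certification succeeds on strictly sparser hypergraphs than low-degree learning.

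## 1 INTRODUCTION

When is higher-order information usable? Empirical work finds diminishing returns from increasing the order of a hyperedge predictor (Yoon et al., 2020). The relevant effects might be absent, or the data might be too sparse to identify them. They might also be identified but out of computational reach.

Anonymous (2027) frames the problem through two tasks: learning a mechanism, and certifying that a coarser view suffices. That paper separates the tasks for quadratic mechanisms observed through Gaussian moment releases. Its appendix also shows that a pure $r$-way dependence can be undetectable even when every face is well observed. The construction uses disjoint rooted gadgets, and the paper notes that it gives no exchangeable model with overlapping roots. This leaves open what can be learned or certified when the data are a hypergraph and the learner may use all of it.

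We study this question with no parametric or smoothness assumption on the mechanism. Our model of computation is the class of low-degree polynomials in the edge indicators. Our positive results run in polynomial time at each fixed accuracy. Our negative results are unconditional for polynomials, and are only evidence about other algorithms. We make three contributions:

- **We find the low-degree risk of each individual mechanism.** At all but countably many densities, it equals a conditional variance given the motifs that are plentiful around a typical query. One estimator approaches it for every mechanism (Theorem 4.1). Unrooted motifs characterize testing in the same way (Theorem 4.2).
- **We determine the certification threshold at every order.** It is $\alpha=r/2^q$, even when the lower-order structure is unknown within a compact class (Theorem 5.2).
- **We determine the threshold for complete learning and separate the two tasks.** The threshold is $\alpha=r/(2^r-2)$. At every order $q\ge2$, the learning exponent is strictly smaller than the certification exponent, and more than half of it (Theorem 5.3).

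The octahedral trade, which Anonymous (2027) uses to hide information from projections, is the extremal object for both tasks. A certificate counts single trades anywhere in the hypergraph. A predictor must reach its query, and does so through long chains of trades.

## 2 RELATED WORK

**Exchangeable hypergraphs.** The model comes from the Aldous–Hoover representation and from hypergraph limits (Hoover, 1979; Aldous, 1981; Elek & Szegedy, 2012). Kallenberg (1999) studies estimation of dense exchangeable arrays. Balasubramanian (2021) defines the sparse model used here, then restricts to Lipschitz functions of vertex variables to make estimation tractable. We keep the variables on all faces.

**Low-degree methods.** Low-degree polynomials are a standard proxy for efficient inference (Hopkins & Steurer, 2017; Schramm & Wein, 2022). Lower bounds are known for graphon estimation (Luo & Gao, 2024) and for planted subhypergraphs and tensors (Dhawan et al., 2023; Fu & Sohn, 2026). The last of these resolves thresholds up to sharp constants, whereas we resolve exponents. Those works analyze particular priors, and Theorems 4.1 and 4.2 cover every mechanism in our model. We use the conditional orthogonal expansion of Schramm and Wein. Discarding dense subgraphs also appears in the truncation arguments of Dhawan et al. (2023) and Ding et al. (2023). Here it is done by a Möbius inversion that does not depend on the prior. At $q=1$, our exponent $r/2$ is the familiar one for noisy parity and tensor completion (Barak & Moitra, 2016).

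**Motifs, box norms, and face numbers.** Our supported motifs are the hypergraph form of the safe extensions of Shelah & Spencer (1988). Motif counts are classical network statistics (Bickel et al., 2011), and octahedral norms are due to Gowers (2007). The sharp learning bound uses the balanced lower bound theorem (Klee & Novik, 2016) in the form proved by Oba (2023). For $r=3$, its exponent $1/2$ is also the exponent for simple connectivity of random 2-complexes (Babson et al., 2011).

## 3 SETTING AND OBSERVATION MODEL

**Mechanism and data.** Fix $r\ge3$ and $0<\alpha<r$. Give each set $I\subset\mathbb N$ with $1\le|I|<r$ an independent uniform variable $\xi_I\in[0,1]$. For an ordered $r$-tuple $x$ of distinct vertices, let $\xi[x]$ list the $2^r-2$ variables on its nonempty proper subsets. A *kernel* is a bounded measurable function of this list, and we write $f(x)=f(\xi[x])$.

A *mechanism* $W$ is a $[0,1]$-valued kernel that does not depend on the ordering of $x$. Given $\xi$, we observe independent indicators

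$$A_e\sim\mathrm{Bernoulli}(\rho W(e)),\qquad e\subseteq[n],\quad |e|=r,\qquad \rho=n^{-\alpha}.\tag{1}$$

The exponent $\alpha$ is known. The query, or *root*, is $o=(1,\dots,r)$. The risk of a predictor $T(A)$ is $\mathbb E(T(A)-W(o))^2$. Inner products and norms of kernels are those of $L_2(\xi[o])$.

**Order.** For $0\le q\le r-1$, put

$$\mathcal F_q=\sigma(\xi_I:I\subset[r],\ |I|\le q),\qquad V_q(W)=\mathbb E\operatorname{Var}(W(o)\mid\mathcal F_q).\tag{2}$$

Thus $V_q$ is the risk of an oracle that sees all latent variables up to order $q$. It plays the role of the projection loss in Anonymous (2027). We have $V_0=\operatorname{Var}W$ and $V_{r-1}=0$.

**Motifs.** A *motif* $H$ is a finite, possibly empty, set of $r$-subsets of $\mathbb N$. For $S\subseteq H$, let $v(S)$ count the vertices covered by $S$, and let $v_o(S)$ count those outside the root. Call $H$

- *$\alpha$-abundant* if $v(S)>\alpha|S|$ for every nonempty $S\subseteq H$;
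- *$\alpha$-supported* if $v_o(S)>\alpha|S|$ for every nonempty $S\subseteq H$.

A supported motif never contains the root as an edge. With $W^H=\prod_{e\in H}W(e)$, define the rooted and unrooted densities

$$t_H=\mathbb E[W^H\mid\xi[o]],\qquad \tau_H(W)=\mathbb E\,W^H.$$

The empirical version $X_H(x)$ of $t_H(x)$ is the average of $\prod_{e\in H}(A_{\iota(e)}/\rho)$ over injections $\iota$ of the root and the vertices of $H$ into $[n]$ that send $o$ to $x$. The unrooted count $\bar X_H$ averages over all injections.

## 4 SUPPORTED MOTIFS DETERMINE THE LOW-DEGREE RISK

Define the *risk curve* of $W$ by

$$\mathcal G_\alpha=\sigma(t_H:H\text{ is }\alpha\text{-supported}),\qquad R_W(\alpha)=\mathbb E\operatorname{Var}(W(o)\mid\mathcal G_\alpha).\tag{3}$$

The curve is nondecreasing, so it is continuous outside a countable set.

> **Algorithm 1: regression on supported motifs**
>
> **Require:** the hypergraph $A$, the exponent $\alpha$, and an integer $k$.
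>
> 1. Take the first $k$ motifs in a fixed enumeration of the $\alpha$-supported motifs. Compute their count vector $X(x)\in\mathbb R^k$ at every tuple $x$.
> 2. Let $\hat c$ minimize $\operatorname{avg}_x(A_x/\rho-c^\top X(x))^2+\|c\|_2^2/k$.
> 3. Return $\hat c^\top X(o)$, clipped to $[0,1]$.

**Theorem 4.1 (Exact low-degree prediction risk).** *Let $W$ be any mechanism.*

*(a) For every $\varepsilon>0$, polynomials in $A$ of bounded degree achieve risk at most $R_W(\alpha)+\varepsilon+o(1)$. So does Algorithm 1, in polynomial time, for every sufficiently large fixed $k$.*

*(b) For $0<\beta<\alpha$, every polynomial of degree at most $n^{(\alpha-\beta)/(2r)}$ has risk at least $(1-o(1))R_W(\beta)$. Its coefficients may depend on $W$ and $n$.*

*Consequently, at every continuity point of $R_W$, the least asymptotic risk of polynomials of degree $n^{o(1)}$ is exactly $R_W(\alpha)$.*

At such a point, neither knowledge of the mechanism nor subpolynomially growing degree improves on the limit of motif regression.

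**Theorem 4.2 (Testing between two mechanisms).** *Let $W_0,W_1$ be any mechanisms.*

*(a) If $\tau_H(W_0)\ne\tau_H(W_1)$ for some $\alpha$-abundant $H$, thresholding $\bar X_H$ distinguishes them with error tending to zero.*

*(b) Suppose $0<\beta<\alpha$ and their densities agree on all $\beta$-abundant motifs. Then, uniformly over polynomials $T$ of degree at most $n^{(\alpha-\beta)/(2r)}$,*

$$|\mathbb E_1T-\mathbb E_0T|\le o(1)\Big(\sqrt{\operatorname{Var}_0T}+\sqrt{\operatorname{Var}_1T}\Big).\tag{4}$$

Both lower bounds come from one inequality, Lemma A.3. Taken together, the monomials outside the relevant motif family contribute a negligible amount to the conditional mean of a polynomial, relative to its noise. This holds whatever cancellations occur among them.

## 5 LEARNING AND CERTIFYING ORDER AT A FIXED DENSITY

We first record a routine benchmark with no restriction on computation.

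**Proposition 5.1 (Unrestricted benchmark).** *Let $1\le q\le r-1$. If $\alpha<r-q$, one estimator has risk at most $V_q(W)+o(1)$ for every $W$. If $\alpha>r-q$, every estimator has risk at least $V_{q-1}(W)-o(1)$.*

**A pure order-$q$ mechanism.** Use the latent variables to give each vertex a uniform color in $[r]$ and each $q$-set $I$ a uniform sign $\sigma_I$, all independently. Set

$$\chi(e)=\mathbf 1\{e\text{ has all }r\text{ colors}\}\prod_{I\subset e,\ |I|=q}\sigma_I,\qquad P_q(e)=\tfrac12+\tfrac14\chi(e).\tag{5}$$

Then $V_q(P_q)=0$, while $V_j(P_q)=r!/(16r^r)$ for every $j<q$.

**Theorem 5.2 (Sharp certification threshold).** *Let $0\le j<q\le r-1$.*

*(a) Suppose $\alpha<r/2^q$. For every $L_2$-compact class $\mathcal K$ of mechanisms and every $\varepsilon>0$, thresholding a fixed linear combination of motif counts gives a rule $C\in\{0,1\}$ with*

$$\sup_{W\in\mathcal K:\ V_j-V_q\ge\varepsilon}\Pr(C=1)\to0,\qquad \inf_{W\in\mathcal K:\ V_j=0}\Pr(C=1)\to1.\tag{6}$$

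*(b) Suppose $\alpha>r/2^q$. For some $c>0$, inequality (4) holds for $W_0\equiv1/2$, $W_1=P_q$, and all polynomials of degree at most $n^c$.*

The two limits in (6) are uniform safety and power at exact sufficiency, as in Anonymous (2027). At $q=r-1$, the rule certifies $V_j<\varepsilon$ against effects of every order.

For learning, define

$$\lambda_{r,q}=\sup\{\alpha\in(0,r):R_W(\alpha)\le V_q(W)\text{ for every }W\}.$$

By Theorem 4.1, this is the exponent up to which low-degree predictors always match the order-$q$ oracle.

**Theorem 5.3 (Learning requires more density).** *The threshold for complete learning is*

$$\lambda_{r,r-1}=\frac{r}{2^r-2}.\tag{7}$$

*For every $2\le q\le r-1$, there is a number $\beta_{r,q}$ with*

$$\frac r{2^{q+1}-2}\le\lambda_{r,q}\le\beta_{r,q}<\frac r{2^q},\qquad \beta_{r,r-1}=\frac r{2^r-2}.\tag{8}$$

*For each $\alpha>\beta_{r,q}$ there is $c>0$ such that, under $P_q$, no polynomial of degree at most $n^c$ improves on the constant predictor by more than $o(1)$. Finally, $\lfloor r/2\rfloor\le\lambda_{r,1}\le r/2$.*

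Table 1: Critical exponents at full order $q=r-1$. Larger exponents allow sparser data.

| Task | General $r$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|
| Unrestricted learning | $1$ | $1$ | $1$ | $1$ |
| Low-degree certification | $r/2^{r-1}$ | $3/4$ | $1/2$ | $5/16$ |
| Low-degree learning | $r/(2^r-2)$ | $1/2$ | $2/7$ | $1/6$ |

**How many orders are usable.** Unrestricted computation can use every order below $r-\alpha$. Low-degree methods can always use orders up to $\log_2(r/\alpha)-1$, and they fail on some mechanism at each order above $\log_2(r/\alpha)$. When $\beta_{r,q}<\alpha<r/2^q$, a motif count detects the effect in $P_q$, yet no low-degree predictor gains from it asymptotically.

**Where the exponents come from.** Split the $r$ positions of an edge into $q+1$ groups and double each group. The resulting octahedral trade has $2r$ vertices and $2^{q+1}$ edges, so it is abundant when $\alpha<r/2^q$. Gluing trades end to end, and deleting the shared edges, adds $r$ vertices for every $2^{q+1}-2$ edges. Appendix B shows that these chains suffice for every mechanism. Appendix C shows that, at full order, no other motif does better on $P_{r-1}$.

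## 6 CONCLUSION

For low-degree methods, the usable information in a sparse exchangeable hypergraph is described by its supported motifs. This gives the risk curve of each mechanism, the certification threshold at each order, and the threshold for complete learning. In the Gaussian experiment of Anonymous (2027), certification places the greater demand on the design. In the hypergraph itself, low-degree learning places the greater demand on density.

We have not determined $\lambda_{r,q}$ exactly for $2\le q\le r-2$, or for $q=1$ with $r$ odd. Behavior at the critical exponents and hardness beyond polynomials also remain open.

## REFERENCES

D. Aldous. Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.*, 1981.

Anonymous. The higher-order identifiability paradox: Learning and certifying hypergraph order. Submission to ICLR, 2027.

E. Babson, C. Hoffman, and M. Kahle. The fundamental group of random 2-complexes. *J. Amer. Math. Soc.*, 2011.

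K. Balasubramanian. Nonparametric modeling of higher-order interactions via hypergraphons. arXiv:2105.08678, 2021.

B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

P. Bickel, A. Chen, and E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.*, 2011.

A. Dhawan, C. Mao, and A. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135, 2023.

J. Ding, H. Du, and Z. Li. Low-degree hardness of detection for correlated Erdős–Rényi graphs. Preprint, 2023.

G. Elek and B. Szegedy. A measure-theoretic approach to the theory of dense hypergraphs. *Adv. Math.*, 2012.

D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.

W. T. Gowers. Hypergraph regularity and the multidimensional Szemerédi theorem. *Ann. of Math.*, 2007.

D. Hoover. Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study, 1979.

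S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: Community detection and related problems. *FOCS*, 2017.

G. Kalai. Rigidity and the lower bound theorem I. *Invent. Math.*, 1987.

O. Kallenberg. Multivariate sampling and the estimation problem for exchangeable arrays. *J. Theoret. Probab.*, 1999.

S. Klee and I. Novik. Lower bound theorems and a generalized lower bound conjecture for balanced simplicial complexes. *Mathematika*, 2016.

Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.*, 2024.

R. Oba. Rigidity of balanced minimal cycle complexes. arXiv:2310.05005, 2023.

T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

S. Shelah and J. Spencer. Zero-one laws for sparse random graphs. *J. Amer. Math. Soc.*, 1988.

S. Yoon, H. Song, K. Shin, and Y. Yi. How much and when do we need higher-order information in hypergraphs? A case study on hyperedge prediction. *The Web Conference*, 2020.

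# APPENDIX

## A PROOFS OF THE MOTIF CHARACTERIZATIONS

### A.1 Counting and combining motifs

**Lemma A.1 (Concentration).** *If $H$ is $\alpha$-supported, then $\mathbb E(X_H(x)-t_H(x))^2\to0$. If $H$ is $\alpha$-abundant, then $\mathbb E(\bar X_H-\tau_H)^2\to0$. Both limits are uniform in $W$.*

*Proof.* Each summand of $X_H(x)$ is nonnegative and has conditional mean $t_H(x)$ given $\xi[x]$. Injections $\iota,\iota'$ whose images meet only in $x$ give conditionally independent summands. The other pairs form a fraction $O(1/n)$.

For such a pair, let $S=\{e\in H:\iota'(e)\in\iota(H)\}$. The expected product of the two summands is at most $\rho^{-|S|}$. A given nonempty $S$ arises for a fraction $O(n^{-v_o(S)})$ of all pairs. Hence the mean squared error is

$$O_H\Big(n^{-1}+\sum_{\varnothing\ne S\subseteq H}n^{\alpha|S|-v_o(S)}\Big)=o(1).$$

The unrooted proof omits the conditioning and replaces $v_o$ by $v$. □

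For nonempty $Q\subseteq[r]$, call a motif *$Q$-free* if none of its edges contains $Q$. Its rooted density then does not depend on $\xi_Q$. Let $\mathcal A_Q$ be the linear span of the $t_H$ with $H$ both $\alpha$-supported and $Q$-free. An element $g\in\mathcal A_Q$ defines a kernel $g(W)$ for each $W$. Write $\mathcal G^Q$ for the $\sigma$-field these kernels generate. Every supported motif is $[r]$-free, so $\mathcal G^Q\subseteq\mathcal G^{[r]}=\mathcal G_\alpha$.

*Substitution* in a motif $H$ keeps some edges and replaces each other edge $e$ by a copy of an $\alpha$-supported motif $H_e$. The copy is rooted at an ordering of $e$, and its other vertices are fresh.

**Lemma A.2 (Closure).**

*(i) $\mathcal A_Q$ is an algebra containing the constants. Every $[0,1]$-valued $\mathcal G^Q$-measurable kernel is an $L_2$ limit of elements of $\mathcal A_Q$ that are $[0,1]$-valued under every mechanism.*

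*(ii) Substitution preserves each of the properties $\alpha$-supported, $\alpha$-abundant, and $Q$-free. The densities of the new motif are obtained by replacing $W(e)$ with $t_{H_e}(e)$ on the substituted edges.*

*Proof.* (i) If $H,H'$ share no vertex outside the root, conditional independence gives $t_Ht_{H'}=t_{H\cup H'}$. The union is supported and $Q$-free when both parts are. The empty motif gives the constant one.

An algebra of bounded functions containing the constants is dense in $L_2$ of the $\sigma$-field it generates. Each $g=\sum c_Ht_H$ is bounded by $\sum|c_H|$ under every mechanism. On that range, approximate clipping to $[0,1]$ uniformly by a Bernstein polynomial, which is itself $[0,1]$-valued. Composing it with $g$ proves the last assertion.

(ii) Given a set of edges of the new motif, count the edges in each copy against that copy's fresh vertices. Count the kept edges against vertices of $H$. These vertex sets are disjoint, so the defining inequalities add. An edge in the copy at $e$ meets the old vertices only inside $e$, which preserves $Q$-freeness. The density formula follows by conditioning on all latent variables indexed by sets of old vertices. □

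### A.2 Discarding dense monomials

Fix $0<\beta<\alpha$, and let $w$ be either $v$ or $v_o$. Put $\varphi(S)=w(S)-\beta|S|$. Call an edge set *bad* if it has a nonempty subset $S$ with $\varphi(S)\le0$, and *good* otherwise.

Since $A_e^2=A_e$, any polynomial can be written as $T=\sum_Hc_HA^H$. With $p_e=\rho W(e)$, split its conditional mean as

$$\mathbb E[T\mid\xi]=G+B,\qquad G=\sum_{H\text{ good}}c_Hp^H,\qquad B=\sum_{H\text{ bad}}c_Hp^H.$$

**Lemma A.3 (Dense monomials are negligible).** *There is $\eta_n\to0$, depending only on $r,\alpha,\beta$, such that every $T$ of degree at most $D=n^{(\alpha-\beta)/(2r)}$ satisfies, for large $n$ and every $\xi$,*

$$B^2\le\eta_n\operatorname{Var}(T\mid\xi).$$

*Proof.* Define

$$\mu(S)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\mathbf 1\{U\text{ bad}\}.$$

Then $\mathbf 1\{H\text{ bad}\}=\sum_{S\subseteq H}\mu(S)$, with $\mu(\varnothing)=0$ and $|\mu(S)|\le2^{|S|}$. We claim that

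$$\mu(S)\ne0\quad\Longrightarrow\quad w(S)\le\beta|S|.\tag{9}$$

If some $e\in S$ lies in no minimal bad subset of $S$, adding or removing $e$ cancels the terms of $\mu(S)$ in pairs. So $\mu(S)\ne0$ forces $S$ to be a union of minimal bad sets. A minimal bad set $M$ has $\varphi(M)\le0$, and $\varphi\ge0$ on its proper subsets. The function $\varphi$ is submodular, because $w$ counts covered vertices. If $\varphi(U)\le0$ and $M\not\subseteq U$, then

$$\varphi(U\cup M)\le\varphi(U)+\varphi(M)-\varphi(U\cap M)\le0.$$

Adding the minimal bad sets one at a time proves (9).

Let $\partial_ST$ be the mixed derivative in the variables indexed by $S$. The Taylor expansion of $T$ at $p$ is conditionally orthogonal, so

$$\operatorname{Var}(T\mid\xi)=\sum_{S\ne\varnothing}(\partial_ST(p))^2\prod_{e\in S}p_e(1-p_e).$$

Möbius inversion also gives

$$B=\sum_S\mu(S)\sum_{H\supseteq S}c_Hp^H=\sum_{1\le|S|\le D}\mu(S)\,p^S\,\partial_ST(p).$$

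For $\rho\le1/2$, we have $p_e/(1-p_e)\le2\rho$. Cauchy–Schwarz and (9) yield

$$B^2\le\operatorname{Var}(T\mid\xi)\sum_{\substack{1\le|S|\le D\\ w(S)\le\beta|S|}}(8\rho)^{|S|}.$$

To specify such an $S$ with $m$ edges, first list $\lfloor\beta m\rfloor$ vertices that include all those counted by $w$. Then choose each edge among the listed and root vertices. This gives at most $n^{\beta m}(2rm)^{rm}$ choices. The last sum is therefore at most

$$\eta_n:=\sum_{m\ge1}\big(8(2rD)^rn^{\beta-\alpha}\big)^m=O\big(n^{-(\alpha-\beta)/2}\big).\qquad□$$

### A.3 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1(a).* By Lemma A.2, finite combinations $\sum c_Ht_H$ of supported densities approximate $\mathbb E[W\mid\mathcal G_\alpha]$. By Lemma A.1, the polynomial $\sum c_HX_H(o)$ converges to the same combination in $L_2$. This proves the first claim.

For Algorithm 1, let $t$ be the vector of its $k$ densities. The average of a bounded kernel over all tuples has variance $O(1/n)$. Together with Lemma A.1, this gives $\operatorname{avg}_xXX^\top\to\mathbb E\,tt^\top$ in probability.

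Given $\xi$, the vector $X(x)$ is independent of $A_x$. Hence

$$\mathbb E\big[\|X(x)-t(x)\|_2\,A_x/\rho\big]\le\mathbb E\|X(x)-t(x)\|_2\to0.$$

Each coordinate of $\operatorname{avg}_xt(x)(A_x/\rho-W(x))$ has mean zero and variance $O(n^{\alpha-r})$. Thus $\operatorname{avg}_xX(x)A_x/\rho\to\mathbb E[tW]$ in probability.

It follows that $\hat c$ converges in probability to the minimizer of $\|W-c^\top t\|^2+\|c\|_2^2/k$. By bounded convergence, the limiting risk of the clipped predictor is at most the minimum value. That value decreases to $R_W(\alpha)$ as $k\to\infty$. □

*Proof of Theorem 4.1(b).* Use Lemma A.3 with $w=v_o$, so the good sets are the $\beta$-supported motifs. Then $\mathbb E[G\mid\xi[o]]$ is $\mathcal G_\beta$-measurable, and Jensen's inequality gives $\mathbb E(G-W(o))^2\ge R_W(\beta)$.

Put $b^2=\mathbb E(G+B-W(o))^2$ and $\nu^2=\mathbb E\operatorname{Var}(T\mid\xi)$. The risk of $T$ is $b^2+\nu^2$, and

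$$R_W(\beta)\le(b+\sqrt{\eta_n}\,\nu)^2\le(1+\eta_n)(b^2+\nu^2).$$

For the final assertion of the theorem, let $\beta\uparrow\alpha$ in (b), and let $\varepsilon$ tend to zero sufficiently slowly in (a). □

*Proof of Theorem 4.2.* Part (a) follows from Lemma A.1 and Chebyshev's inequality. For (b), use Lemma A.3 with $w=v$. The hypothesis gives $\mathbb E_0G=\mathbb E_1G$, while $|\mathbb E_iB|\le\sqrt{\eta_n\operatorname{Var}_iT}$ for $i=0,1$. □

## B OCTAHEDRAL CHAINS AND ORDER CERTIFICATES

### B.1 The octahedral operator

Let $2\le s\le r$. Partition $[r]$ into $s$ groups whose sizes differ by at most one. For disjoint tuples $x,y$ and $J\subseteq[s]$, let $z_J$ agree with $y$ on the groups in $J$ and with $x$ elsewhere. The $2^s$ edges $z_J$ form an *octahedron*. Removing $x$ and $y$ leaves a *band* of $2^s-2$ edges.

For a kernel $f$ with $|f|\le1$, define

$$M_f(\xi[x],\xi[y])=\mathbb E\Big[\prod_{\varnothing\ne J\subsetneq[s]}f(z_J)\ \Big|\ \xi[x],\xi[y]\Big].$$

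Exchanging $x$ and $y$ complements $J$, so $M_f$ defines a bounded self-adjoint integral operator. Put

$$\square_s(f)=\langle f,M_ff\rangle=\mathbb E\prod_{J\subseteq[s]}f(z_J).$$

We use Gowers's Cauchy–Schwarz inequality in the form

$$|\langle f,u\rangle|^{2^s}\le\square_s(f)\quad\text{for }u=\prod_{I\subset[r],\ 1\le|I|<s}u_I(\xi_I),\quad|u_I|\le1.\tag{10}$$

To verify it, assign each factor $u_I$ to a group that $I$ misses. At step $i=1,\dots,s$, condition on all latent variables whose indices miss group $i$, and apply Cauchy–Schwarz. This removes the factors assigned to that group and doubles its vertices. After $s$ steps only $\square_s(f)$ remains.

### B.2 Long chains are supported

Take disjoint tuples $x^0=o,x^1,\dots,x^L$. The *chain* $H_L$ consists of the $L$ bands between consecutive tuples, together with the terminal edge $x^L$. A latent variable whose index meets two layers occurs in at most one band. Therefore

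$$\mathbb E\Big[\prod_{e\in H_L}f(e)\ \Big|\ \xi[o]\Big]=M_f^Lf.\tag{11}$$

Set $a_1=r$, $a_2=\lfloor r/2\rfloor$, and $a_s=r/(2^s-2)$ for $s\ge3$.

**Lemma B.1.** *If $s\ge2$ and $\alpha<a_s$, then $H_L$ is $\alpha$-supported for all large $L$.*

*Proof.* We first show that any $m\ge1$ edges of a band cover at least $a_sm$ vertices of $y$. Suppose the union of their patterns $J$ consists of $i$ groups. If $i=s$, they cover $r\ge a_s(2^s-2)$ vertices. The case $s=2$, $i=1$ is immediate.

Now let $s\ge3$ and $i<s$, so $m\le2^i-1$. No group is more than twice as large as another, so the edges cover at least $ri/(2s-i)$ vertices of $y$. For $i=1$ this suffices, since $2s-1\le2^s-2$. For $i\ge2$,

$$\frac i{2s-i}\ge\frac1{1+s-i}\ge2^{i-s}\ge\frac{2^i-1}{2^s-2}.$$

Complementing the patterns gives the same bound for vertices of $x$.

Let $S\subseteq H_L$ be nonempty. Suppose $S$ misses band $\ell$. Count each earlier band against its later layer, each later band against its earlier layer, and the terminal edge against $x^L$. These layers are distinct and exclude the root, so $v_o(S)\ge a_s|S|$.

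Otherwise $|S|\ge L$. Counting every band against its later layer gives $v_o(S)\ge a_s(|S|-1)\ge a_s(1-1/L)|S|$. □

**Proposition B.2 (Chains recover order $s-1$).** *Let $1\le s\le r$ and $\alpha<a_s$. There is an $s$-set $Q\subseteq[r]$ such that every mechanism satisfies*

$$R_W(\alpha)\le\mathbb E\operatorname{Var}(W\mid\mathcal G^Q)\le V_{s-1}(W).$$

*Proof.* The first inequality holds because $\mathcal G^Q\subseteq\mathcal G_\alpha$. The second is trivial for $s=1$. For $s\ge2$, let $Q$ contain one position from each group. Every chain edge misses an entire group of the root, so chains are $Q$-free. Fix an even $L$ for which $H_L$ is supported.

Put $g=\mathbb E[W\mid\mathcal G^Q]$ and $f=W-g$. Choose $[0,1]$-valued $g_k\in\mathcal A_Q$ converging to $g$, and put $f_k=W-g_k$. Expanding (11) and applying Lemma A.2(ii) shows that $M_{f_k}^Lf_k\in\mathcal A_Q$. Replacing one factor at a time gives

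$$\|M_{f_k}^Lf_k-M_f^Lf\|\le|H_L|\,\|f_k-f\|\to0.$$

Thus $M_f^Lf$ is $\mathcal G^Q$-measurable, and hence orthogonal to $f$. This says that $\|M_f^{L/2}f\|^2=0$. A self-adjoint operator has the same kernel as its positive powers, so $M_ff=0$ and $\square_s(f)=0$.

The products in (10) span a dense subspace of $L_2(\mathcal F_{s-1})$, so $f$ is orthogonal to that space. It is also orthogonal to $g$. Consequently

$$\|f\|^2=\langle f,W\rangle=\langle f,W-\mathbb E[W\mid\mathcal F_{s-1}]\rangle\le\|f\|\sqrt{V_{s-1}}.\qquad□$$

Taking $s=q+1$ proves all the lower bounds on $\lambda_{r,q}$ in Theorem 5.3.

### B.3 Certification with unknown lower-order structure

**Lemma B.3.** *Let $1\le q\le r-1$ and $\alpha<r/2^q$. Suppose $W_0,W_1$ have equal densities on all $\alpha$-abundant motifs. If $V_{q-1}(W_0)=0$, then $V_{q-1}(W_1)=V_q(W_1)$.*

*Proof.* Since $r/2^q\le a_q$, Proposition B.2 applies with $s=q$. Together with Lemma A.2, it gives a $q$-set $Q$ and elements $g_k\in\mathcal A_Q$ with $g_k(W_0)\to W_0$. These elements are $[0,1]$-valued under every mechanism.

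Now use an octahedron with $q+1$ groups. Each of its vertices has degree $2^q$, so any edge subset $S$ has $v(S)\ge r|S|/2^q$. The octahedron is therefore $\alpha$-abundant. By Lemma A.2(ii), $\square_{q+1}(W-g_k(W))$ is a fixed linear combination of abundant densities. Hence

$$\square_{q+1}(W_1-g_k(W_1))=\square_{q+1}(W_0-g_k(W_0))\le\|W_0-g_k(W_0)\|\to0.$$

Take any product $u$ as in (10), with $s=q+1$ and $\mathbb Eu_Q=0$. Since $g_k(W_1)$ does not depend on $\xi_Q$, it is orthogonal to $u$. Inequality (10) then forces $\langle W_1,u\rangle=0$.

Thus $\mathbb E[W_1\mid\mathcal F_q]$ does not depend on $\xi_Q$. By symmetry of $W_1$, it depends on no variable indexed by a $q$-set, so it is $\mathcal F_{q-1}$-measurable. □

*Proof of Theorem 5.2(a).* Let $\mathcal K_0,\mathcal K_1\subseteq\mathcal K$ be the compact sets defined by $V_j=0$ and by $V_j-V_q\ge\varepsilon$. Suppose $W_0\in\mathcal K_0$ and $W_1\in\mathcal K_1$ had the same abundant densities. Lemma B.3 at orders $j+1,\dots,q$ would give $V_j(W_1)=V_q(W_1)$, a contradiction.

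The map $W\mapsto(\tau_H(W))_{H\text{ abundant}}$ is continuous into a countable product of intervals. The images of $\mathcal K_0$ and $\mathcal K_1$ are therefore disjoint compact sets. By Stone–Weierstrass, some polynomial in finitely many coordinates is at most $1/3$ on the first and at least $2/3$ on the second.

Products of densities are densities of disjoint unions, which remain abundant. So this polynomial equals a finite sum $\sum c_H\tau_H$. Set $C=\mathbf 1\{\sum c_H\bar X_H\le1/2\}$. The uniform bound in Lemma A.1 proves (6). □

## C TRADES AND THE MATCHING LOWER BOUNDS

### C.1 Reduction to trades

In this appendix, a *$d$-colored hypergraph* has one vertex of each of $d$ colors in every edge. It is a *$q$-trade*, for $q<d$, if every $q$-set lies in an even number of edges. The *link* of a vertex set consists of the edges containing it, with that set removed. For $i\le q$, the link of an $i$-set in a $q$-trade is a $(q-i)$-trade. Summing over the vertices of $q$ fixed colors shows that a trade has an even number of edges.

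A nonempty $q$-trade has at least $2^{q+1}$ edges. This is clear for $q=0$. For $q\ge1$, two of its edges differ in some color. Their vertices of that color lie in disjoint sets of edges, and both links are nonempty $(q-1)$-trades, so induction applies. Applying this bound to links gives

$$\text{every covered }i\text{-set of a }q\text{-trade has degree at least }2^{q+1-i}\qquad(i\le q).\tag{12}$$

In the mechanism (5), condition on the colors and average over the signs. This shows that $\mathbb E\prod_{e\in S}\chi(e)=0$ unless some coloring makes $S$ a $q$-trade.

*Proof of Theorem 5.2(b).* Put $\beta=r/2^q$. By (12), a nonempty trade $S$ has $v(S)\le\beta|S|$, so no $\beta$-abundant motif $H$ contains one. Expanding the product over its edges gives $\tau_H(P_q)=2^{-|H|}=\tau_H(1/2)$. Apply Theorem 4.2(b). □

Call a nonempty trade *minimal* if no nonempty proper subset is a trade. Every trade is a disjoint union of minimal trades.

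**Lemma C.1.** *Suppose every minimal $r$-colored $q$-trade $F$ satisfies*

$$v(F)-r\le\beta(|F|-1).\tag{13}$$

*Then $R_{P_q}(\beta)=\operatorname{Var}P_q$.*

*Proof.* Let $H$ be $\beta$-supported. A nonzero term in the expansion of $\mathbb E[\chi(o)P_q^H]$ requires a trade inside $H\cup\{o\}$ that contains $o$. There is then a minimal such trade $F$. By (13), the nonempty set $S=F\setminus\{o\}\subseteq H$ has $v_o(S)\le\beta|S|$, a contradiction.

So $\chi(o)$ is orthogonal to every $\beta$-supported density. By Lemma A.2, $\mathbb E[\chi(o)\mid\mathcal G_\beta]=0$. □

### C.2 The sharp bound at full order

Here "trade" means a $(d-1)$-trade in a $d$-colored hypergraph $F$, which is a top-dimensional cycle over $\mathbb F_2$. Call $X\subseteq F$ a *separator* if $Z\cap X$ is a trade for every trade $Z\subseteq F$. Call $F$ *inseparable* if $|F|\ge2$ and its only separators are $\varnothing$ and $F$.

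Minimal trades are inseparable. In an inseparable hypergraph every edge lies in a trade, since otherwise that edge alone would be a separator.

We use the following result.

**Balanced lower bound theorem** (Oba, 2023, Corollary 4.4). *Let $d\ge3$. Suppose a $d$-colored hypergraph is the support of a nonzero cycle with coefficients in an abelian group, and no restriction of that cycle to a nonempty proper subset of its support is a cycle. If the hypergraph covers $v$ vertices and $f_1$ pairs, then*

$$2f_1-(d-1)v\ge2(d-1)(v-d).\tag{14}$$

This is the inequality $2h_2\ge(d-1)h_1$ written in face numbers. It applies to every inseparable $F$. Indeed, list its trades $Z_1,\dots,Z_k$ and give edge $e$ the coefficient $(\mathbf 1\{e\in Z_i\})_i\in\mathbb F_2^k$. The restriction of this cycle to $X$ is a cycle exactly when $X$ is a separator.

The next proof adapts the McMullen–Perles–Walkup induction on links (see Kalai, 1987).

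**Lemma C.2.** *For $d\ge2$, every inseparable $d$-colored $F$ on $v$ vertices satisfies*

$$|F|\ge2+\frac{2^d-2}{d}(v-d).$$

*Proof.* For $d=2$, all degrees are at least two, so $|F|\ge v$. Let $d\ge3$.

Suppose the link of a vertex $x$ has a nontrivial separator $X$. Replace $x$ by a new vertex of the same color in the edges corresponding to $X$. Every old trade remains a trade, because its link at $x$ splits into two trades. Conversely, merging the two vertices turns every new trade into an old one. The operation therefore preserves inseparability and $|F|$, and it increases $v$.

Since $v\le d|F|$, repeated splitting terminates. It suffices to prove the inequality for the resulting hypergraph. Its vertex links have no nontrivial separator, and each contains a nonempty trade, so they are inseparable.

The vertex counts of the links sum to $2f_1$, and their edge counts sum to $d|F|$. Induction and (14) give

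$$
\begin{aligned}
d|F|&\ge2v+\frac{2^{d-1}-2}{d-1}\big(2f_1-(d-1)v\big)\\
&\ge2v+(2^d-4)(v-d)=2d+(2^d-2)(v-d).\qquad□
\end{aligned}
$$

Thus (13) holds for $q=r-1$ with $\beta=r/(2^r-2)$.

### C.3 A strict gap at every order $q\ge2$

**Lemma C.3.** *For $2\le q\le r-1$, inequality (13) holds with some $\beta<r/2^q$.*

*Proof.* Let $F$ be a minimal trade and put $m=2^q$. Regard each vertex as the set of edges containing it, and call two vertices adjacent if they meet. Call a vertex *light* if it has size $m$, and *heavy* otherwise. By (12), heavy vertices are larger than $m$, and nonempty intersections of two vertices have size at least $m/2$. So each color either covers a light vertex with one vertex or cuts it into two halves.

*Local claim.* Suppose all vertices within distance two of $x$ are light. Then there is a vertex $x'$ of the same color, at distance two, such that the vertices meeting $x$ have union $x\cup x'$.

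Edges are distinct, so some color cuts $x$ into halves, using vertices $y,y'$. Since $|x\cap y|\ge2$, another color cuts $x\cap y$, using vertices $z,z'$. These two vertices halve both $x$ and $y$.

The set $z\cap x$ has $m/2$ edges and differs from $x\cap y$, so it meets $y'$. The same holds for $z'\cap x$. Hence $z,z'$ also halve $y'$. It follows that

$$X:=y\cup y'=z\cup z'$$

has size $2m$.

Let $x'$ be the other vertex of the color of $x$ that meets $y$. Each of $z\cap y$ and $z'\cap y$ has $m/2$ edges and differs from $x\cap y$, so both meet $x'$. Thus $x,x'$ halve both $z$ and $z'$, and $X=x\cup x'$.

Any vertex $u$ meeting $x$ either equals $x$ as a set or halves it. If $u$ cuts $x\cap y$, the argument above with $u$ in place of $z$ gives $u\subseteq y\cup y'$. If $u$ halves $x$ without cutting $x\cap y$, then $u\cap x$ is $x\cap y$ or $x\cap y'$. In that case $u$ cuts $x\cap z$, and the same argument gives $u\subseteq z\cup z'$. This proves the claim.

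Now suppose all vertices within distance four of some $x$ are light. Apply the claim to $x$ and to $x'$. Both resulting unions have size $2m$ and contain $z\cup z'$, so both equal $X$. Every vertex meeting $X$ is then contained in $X$. Hence $X$ is a trade, and minimality gives $|F|=2m$. In this case $v(F)\le2r$, so (13) holds with $\beta=r/(2m-1)$.

In the remaining case, every vertex is within distance four of a heavy vertex. A shortest path to the heavy set passes only through light vertices, and a vertex $x$ has at most $r|x|$ neighbors. Therefore $v(F)\le C\sum_{x\text{ heavy}}|x|$, for a constant $C=C(r,q)\ge1$. Consequently

$$r|F|-m\,v(F)=\sum_{x\text{ heavy}}(|x|-m)\ge\frac1{m+1}\sum_{x\text{ heavy}}|x|\ge\delta\,v(F),\qquad\delta=\frac1{C(m+1)}.$$

This gives $v(F)-r\le r(|F|-1)/(m+\delta)$. Since $m+\delta\le2m-1$, the choice $\beta=r/(m+\delta)$ covers both cases. □

*Proof of Theorem 5.3.* Proposition B.2 gives the lower bounds on $\lambda_{r,q}$. For the upper bounds, take $\beta_{r,q}$ from Lemma C.2 when $q=r-1$, noting that $2^r-2>2^{r-1}$ for $r\ge3$. Take it from Lemma C.3 when $2\le q<r-1$. For $q=1$, (12) gives (13) with $\beta_{r,1}=r/2$.

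In each case, Lemma C.1 gives

$$R_{P_q}(\beta_{r,q})=\operatorname{Var}P_q>0=V_q(P_q).$$

Monotonicity of the risk curve yields $\lambda_{r,q}\le\beta_{r,q}$. For $\alpha>\beta_{r,q}$, Theorem 4.1(b) gives the stated failure of polynomials with $c=(\alpha-\beta_{r,q})/(2r)$. □

## D PROOF OF THE UNRESTRICTED BENCHMARK

*Proof of Proposition 5.1.* Suppose $\alpha<r-q$. Let $\mathcal U$ consist of the arrays $x\mapsto\prod_{I\subset[r],\,|I|=q}u_I(x_I)$, where $u_I:[n]^q\to\{-1,1\}$. Then $\log|\mathcal U|=O(n^q)$. Its convex hull contains all such products with $[-1,1]$-valued factors.

Let $\hat u$ be the least-squares projection of $A/\rho$ onto $(\log n)\operatorname{conv}\mathcal U$, in the norm $\|\cdot\|_n$ that averages over tuples of distinct vertices. Given $\delta>0$, approximate $\mathbb E[W\mid\mathcal F_q]$ within $\delta$ by a finite linear combination $u$ of bounded products of functions of the $\xi_I$ with $|I|\le q$. Its array is feasible for large $n$. The least-squares inequality gives

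$$\mathbb E\|\hat u-W\|_n^2\le V_q+\delta^2+4\log n\cdot\mathbb E\max_{u'\in\mathcal U}|\langle A/\rho-W,u'\rangle_n|.$$

Conditional on $\xi$, Bernstein's inequality and a union bound show that the expected maximum is $O(n^{(q+\alpha-r)/2})$. The estimator is equivariant under vertex permutations, so the left side equals its risk at $o$. Let $n\to\infty$ and then $\delta\to0$.

Now suppose $\alpha>r-q$, and clip an arbitrary estimator to $[0,1]$. Only $O(n^{r-q})$ potential edges share at least $q$ vertices with the root. With probability $1-o(1)$ none is present, so setting their indicators to zero changes the risk by $o(1)$.

The modified data do not involve any $\xi_I$ with $I\subset[r]$ and $|I|\ge q$. Even after revealing every other latent variable, the conditional mean of $W(o)$ is $\mathbb E[W\mid\mathcal F_{q-1}]$. The risk is therefore at least $V_{q-1}-o(1)$. □
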